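# Critical Margins for Similarity-based Learning with Transfer Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a large margin kernel remains useful in the landmark pair model of Kar and Jain, where a point $x$ is represented by the values $f(K(x,a)-K(x,b))$ for oppositely labeled landmarks $a,b$ and an antisymmetric transfer function $f$. For single landmarks, every positive kernel margin is known to suffice. We show that landmark pairs have a *critical margin* below which the guarantee fails. For the linear classifiers of the model, this margin lies between $1/3$ and $3/5$ for every monotone transfer function. The identity attains the first value and the sign function attains the second. With an intercept these values become $0$ and $1/\sqrt3$, and a continuous transfer function has critical margin zero if and only if it is a nonzero multiple of the identity. We also give exact formulas for all steep ramp functions, and determine the critical margin of every monotone transfer function when arbitrary classifiers are allowed. All guarantees are independent of the dimension, and every lower bound is witnessed by at most four points.

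## 1 Introduction

A theory of learning with general similarity functions is expected to cover the problems that kernel methods already solve. This requirement has been verified repeatedly for models that describe a point by its similarities to single landmarks. Balcan and Blum [1] proved that a large margin kernel is a good similarity function. Srebro [2] found the tight translation: kernel margin $\gamma$ gives similarity margin of order $\epsilon\gamma^2$ at error $\epsilon$. Balcan, Blum and Srebro [3] reduced the cost in labeled examples by changing the definition of goodness. Kar and Jain [4] called the requirement *admissibility* and established it for regression, ordinal regression and ranking. In all of these results, any positive kernel margin is enough.

A second line of work uses pairs of oppositely labeled landmarks. Wang et al. [5] record which member of a pair is closer to the point. The same comparisons serve as weak classifiers in the boosting algorithm of Perrot and von Luxburg [6]. Kar and Jain [7] pass the difference of the two similarities through an antisymmetric *transfer function*, which they tune over a family of ramps ranging from the identity to the sign function. The guarantees in these papers depend on the pair features being good for the problem. To our knowledge, it has not been asked which transfer functions inherit this property from a kernel margin, or how much margin they need.

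We answer this question for three kinds of classifiers on the landmarked space: the homogeneous linear classifiers analyzed in [7], affine classifiers, and arbitrary classifiers. The *critical margin* is the threshold above which a bounded number of random landmark pairs always supports an accurate classifier. Table 1 gives its exact value for the standard transfer functions.

| Classifiers | Identity | Ramp of slope $1/c\ge 9$ | Sign |
|---|---|---|---|
| Linear | $1/3$ | $\frac15\sqrt{9-8c}$ | $3/5$ |
| Affine | $0$ | $\sqrt{(1-c)/3}$ | $1/\sqrt3$ |
| Arbitrary | $0$ | $\frac13\sqrt{1-4c}$ | $1/3$ |

Table 1: Critical margins for kernels with $K(x,x)\le1$.

Three general results accompany the table. First, among continuous transfer functions, only the linear ones preserve every margin for affine classifiers. This is much more rigid than Schoenberg's theorem [8], under which all convergent power series with nonnegative coefficients preserve positive definiteness. Second, without an intercept, a single problem of margin $1/3$ defeats all transfer functions at once, whereas margin $3/5$ suffices for every monotone one. In particular, the model of [7] does not contain that of [1] (see Appendix A). Third, for arbitrary classifiers, the critical margin of a monotone transfer function is decided by problems with two points.

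Sharp margin thresholds have recently appeared in the work of Ashlagi et al. [9]. They show that bounded combinations of distance functions are learnable in all metric spaces of diameter one exactly when the margin is at least $1/3$. Their obstruction is infinite capacity. Our problems are learnable at every margin, and the obstruction comes from the embedding. Consistency theorems for ordinal embedding [10] also concern comparisons with landmarks, but they require the landmarks to become dense in a region of fixed dimension. We make no such assumption.

## 2 Methodology

Let $K$ be a PSD kernel with $K(x,x)\le1$. We identify points with their feature vectors, so that the domain $\mathcal X$ lies in the unit ball of a separable Hilbert space and $K(x,y)=\langle x,y\rangle$. A *problem* consists of such a domain, a labeling $\ell:\mathcal X\to\{-1,+1\}$, and a distribution $\mathcal D$ giving positive mass to both classes $\mathcal X^\pm$. The class conditional distributions are $\mathcal D^\pm$. The problem *has margin* $\gamma>0$ if some unit vector $u$ satisfies $\ell(x)\langle u,x\rangle\ge\gamma$ on $\mathcal X$. All sets and functions are Borel, and finite examples carry the uniform distribution.

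A *transfer function* is a bounded odd function $f:[-2,2]\to\mathbb R$. Given $d$ independent landmark pairs $(a_i,b_i)\sim\mathcal D^+\times\mathcal D^-$, the embedding of [7] is

$$\Phi(x)=\big(f(\langle x,a_i-b_i\rangle)\big)_{i=1}^d .$$

A classifier $g:\mathbb R^d\to\mathbb R$ errs at $x$ if $\ell(x)g(\Phi(x))\le0$. Counting ties as errors is harmless: after exchanging the labels if necessary, our examples defeat either fixed rule for breaking ties.

**Definition 1** (Critical margin). *Fix $f$ and a kind of classifier: linear, affine or arbitrary. A margin $\gamma\in(0,1]$ is sufficient if for all $\epsilon,\delta>0$ there is a $d$ such that, for every problem with margin $\gamma$, with probability at least $1-\delta$ over the landmarks, some classifier of that kind has error at most $\epsilon$. The infimum of the sufficient margins (or $1$ if there are none) is denoted by $\gamma_{\rm lin}(f)$, $\gamma_{\rm aff}(f)$ or $\gamma_{\rm all}(f)$ respectively.*

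Clearly $\gamma_{\rm all}\le\gamma_{\rm aff}\le\gamma_{\rm lin}$, and none of these changes when $f$ is multiplied by a nonzero constant.

We call $f$ *monotone* if it is nondecreasing, positive on $(0,2]$, and normalized so that $f(2)=1$. Its *saturation point* is $c=\inf\{t>0:f(t)=1\}$. The ramp $\max(-1,\min(1,t/c))$ has saturation point $c$ for $0<c\le2$. The sign function, with $\operatorname{sgn}(0)=0$, has saturation point $0$.

Our positive results for linear and affine classifiers establish the following stronger property. Without the intercept, it is Definition 6 of [7] for the hinge loss and symmetric weights.

**Definition 2** (Goodness). *Let $|f|\le1$. The kernel is $(\epsilon,\theta)$-good for $f$ if there is a weight function $w:\mathcal X^+\times\mathcal X^-\to[-1,1]$ such that*

$$\mathbb E_{x\sim\mathcal D}\big[1-\ell(x)G(x)/\theta\big]_+\le\epsilon,\qquad\text{where}\quad G(x)=\mathbb E_{(a,b)\sim\mathcal D^+\times\mathcal D^-}\big[w(a,b)f(\langle x,a-b\rangle)\big].$$

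*It is good with an intercept if this holds after adding a constant in $[-1,1]$ to $G$.*

Goodness gives $\Pr[\ell G\le\theta/2]\le2\epsilon$. As in [1, 7], the inequalities of Hoeffding and Markov then show that the empirical version of $G$ has error at most $3\epsilon$ with probability $1-\delta$, once $d\ge(8/\theta^2)\ln(1/\epsilon\delta)$.

We obtain goodness from a single statistic. For distributions $P,Q$ carried by opposite classes, in either order, define their *agreement* by

$$\operatorname{agr}(P,Q)=\mathbb E\, f(\langle x,y-z\rangle),\qquad x,y\sim P,\ z\sim Q\ \text{independent}.$$

The next lemma is a form of the minimax equivalence between weak learnability and separability [11].

**Lemma 3.** *Let $|f|\le1$ and $\rho,\epsilon\in(0,1]$.*

1. *If $\operatorname{agr}(P,Q)\ge\rho$ for all such $P,Q$, then the kernel is $(\epsilon,\rho^2\epsilon^2/8)$-good for $f$.*
2. *If $\operatorname{agr}(P,Q)+\operatorname{agr}(Q,P)\ge2\rho$ for all such $P,Q$, then it is $(\epsilon,\rho\epsilon^2/8)$-good for $f$ with an intercept.*

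*Proof.* The hinge loss is the maximum of $\mathbb E[\alpha(1-\ell G/\theta)]$ over functions $\alpha:\mathcal X\to[0,1]$. This expression is affine and weakly continuous in $\alpha$, and likewise in the weights. Both range over weakly compact convex subsets of Hilbert spaces. By the minimax theorem, we may therefore choose $G$ after seeing $\alpha$.

Put $\mu=\mathbb E\alpha$. If $\mu\le\epsilon$, take $G=0$. Otherwise it suffices to find $G$ with $\mathbb E[\alpha\ell G]\ge\theta\mu$. Write $\alpha\mathcal D=\mu_+P+\mu_-Q$, with $P,Q$ distributions on $\mathcal X^+,\mathcal X^-$. By symmetry assume $\mu_+\ge\mu/2$. Set

$$H_{P,Q}(x)=\mathbb E_{a\sim P,\,b\sim Q}f(\langle x,a-b\rangle).$$

Then $\mathbb E_PH_{P,Q}=\operatorname{agr}(P,Q)$ and, since $f$ is odd, $\mathbb E_QH_{P,Q}=-\operatorname{agr}(Q,P)$. The measures $\mu_+P$ and $\mu_-Q$ have densities at most $1$ with respect to $\mathcal D^+$ and $\mathcal D^-$. Hence all the choices of $G$ below are permitted.

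1. If $\mu_-\ge\rho\mu/4$, take $G=\mu_+\mu_-H_{P,Q}$. Then $\mathbb E[\alpha\ell G]\ge\mu_+\mu_-\rho\mu\ge\rho^2\mu^3/8$. Otherwise take $G=\mu_+H_{P,\mathcal D^-}$, which gives $\mathbb E[\alpha\ell G]\ge\mu_+(\mu_+\rho-\mu_-)\ge\rho\mu^2/8$.

2. If $\mu_-<\mu/4$, take $G=1$, which gives $\mathbb E[\alpha\ell G]\ge\mu/2$. Otherwise take
$$G=\mu_+\mu_-\Big(H_{P,Q}-\tfrac12\operatorname{agr}(P,Q)+\tfrac12\operatorname{agr}(Q,P)\Big).$$
Both $\mathbb E_PG$ and $-\mathbb E_QG$ are at least $\mu_+\mu_-\rho$, so $\mathbb E[\alpha\ell G]\ge\rho\mu^3/8$.

Since $\mu>\epsilon$, each of these bounds is at least $\theta\mu$. □

### 2.1 Preserving every margin

We first allow an intercept and ask for which transfer functions the model is admissible.

**Theorem 4.** *A continuous transfer function $f$ has $\gamma_{\rm aff}(f)=0$ if and only if it is a nonzero multiple of the identity on $[-2,2]$. For every other continuous $f$, there is a problem with positive margin and at most four points on which every affine classifier errs, whatever the landmarks.*

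We prove the converse direction in two parts. Four-point problems force $f$ to be linear near zero. Nearly collinear triples then extend the linearity to the whole interval.

*Proof.* Let $f(t)=t/2$, and let $m,n$ be the means of $P,Q$. In a problem with margin $\gamma$,

$$\operatorname{agr}(P,Q)+\operatorname{agr}(Q,P)=\tfrac12\|m-n\|^2\ge2\gamma^2 .$$

By Lemma 3, every positive margin is sufficient.

Conversely, suppose that $f$ has no counterexample of the kind stated. Then, in a problem with positive margin and at most four points, the embedded classes have disjoint convex hulls when all landmark pairs are used. Indeed, an intersection would persist under deletion or repetition of coordinates. We show that $f$ is linear and nonzero.

**(Part I)** For $-\frac12\le q<p\le\frac12$ and $\sigma,\tau\in[0,\frac12]$, consider the positive and negative points

$$a_\pm=(p,\pm\sqrt\sigma,0,\tfrac12),\qquad b_\pm=(q,0,\pm\sqrt\tau,\tfrac12).$$

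They lie in the unit ball, and $(1,0,0,-p-q)$ separates them with positive margin. Write $J(\sigma,h)=f(\sigma+h)-f(\sigma-h)$. Since $f$ is odd, every coordinate of $\Phi(a_+)+\Phi(a_-)-\Phi(b_+)-\Phi(b_-)$ equals

$$F=J\big(\sigma,p(p-q)\big)-J\big(\tau,q(p-q)\big).$$

By assumption $F$ never vanishes. The parameter set is convex, so after replacing $f$ by $-f$ if necessary, $F>0$ throughout. Taking $p=\frac12$ and $q=\frac12-h$ with small $h>0$ gives

$$J(\sigma,h/2)>J(\tau,h/2-h^2).$$

Average $\sigma$ over a subinterval $[s,s']$ of $[0,\frac12]$ and $\tau$ over a subinterval $[t,t']$. Divide by $h$ and let $h\to0$. Using continuity and the identity $\int_s^{s'}J(\sigma,k)\,d\sigma=\int_{s'-k}^{s'+k}f-\int_{s-k}^{s+k}f$, we get

$$\frac{f(s')-f(s)}{s'-s}\ge\frac{f(t')-f(t)}{t'-t}.$$

The two intervals are arbitrary, so $f$ is linear on $[-\frac12,\frac12]$. Its slope is nonzero, since otherwise $F$ would vanish for $\sigma=\tau=0$ and small $p-q$. Rescale the slope to $1$.

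**(Part II)** Let $e(t)=f(t)-t$, and let $L\ge\frac12$ be maximal with $e=0$ on $[-L,L]$. Suppose that $L<2$. Then there is a sequence $z_n\downarrow L$ along which $e(z_n)$ is nonzero and has a fixed sign $\xi\in\{-1,+1\}$. Also $e(z_n)\to0$.

Fix $\kappa\in(0,\frac1{10})$ with $(1+\kappa)^2L<2(1-\kappa)$. For $r>0$ and $\eta\ge0$, take one positive and two negative points in the plane:

$$a=((1-2\kappa)r,\ \eta),\qquad b_1=((1+\xi\kappa)r,\ 0),\qquad b_2=(-r,\ 0).$$

The embedding evaluates $f$ at the six numbers $\langle x,a-b_j\rangle$. At $\eta=0$, those with $j=1$ have absolute value at most $3\kappa(1+\kappa)r^2$. Those with $j=2$, for $x=a,b_1,b_2$, are

$$2(1-\kappa)r^2\cdot(1-2\kappa,\ \ 1+\xi\kappa,\ \ -1).$$

Exactly one of the six has the largest absolute value. It is $\langle b_*,a-b_2\rangle$, where $b_*=b_1$ if $\xi=1$ and $b_*=b_2$ if $\xi=-1$. This number does not depend on $\eta$, and it equals $\xi Cr^2$ for a constant $C\ge2(1-\kappa)$.

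Next put $v=\big(\eta^2/((2+\xi)\kappa r),\ \eta\big)$. Then

$$\langle v,a-b_1\rangle=0,\qquad\langle v,a-b_2\rangle=C'\eta^2$$

for a constant $C'\ge1$, and $a-v$ lies on the horizontal axis. Let $r_0=\sqrt{L/C}$. The following statements hold at $(r,\eta)=(r_0,0)$. By continuity, for some $\eta_0>0$ they hold whenever $|r-r_0|\le\eta_0$ and $0\le\eta\le\eta_0$.

- The three points lie in the open unit disc.
- The other five arguments of $f$ lie in $(-L,L)$.
- We have $a-v=\lambda_1b_1+\lambda_2b_2$, where $\lambda_1,\lambda_2>0$ sum to $1$ and depend continuously on $(r,\eta)$.

Take $n$ so large that $r=\sqrt{z_n/C}$ is in this range and $|e(z_n)|<\eta_0^2$. Consider the vector $\Phi(a)-\lambda_1\Phi(b_1)-\lambda_2\Phi(b_2)$. Its coordinate for the pair $(a,b_1)$ is $\langle v,a-b_1\rangle=0$. Its coordinate for $(a,b_2)$ is

$$C'\eta^2-\lambda_*|e(z_n)|,$$

where $\lambda_*$ is the coefficient of $b_*$. This is negative at $\eta=0$ and positive at $\eta=\eta_0$, so it vanishes at some $\eta>0$.

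For this $\eta$ the three points are not collinear. Append the same small positive third coordinate to each. This does not change $\Phi$, and it gives three linearly independent vectors in the unit ball, so the problem has positive margin. But $\Phi(a)$ lies on the segment between $\Phi(b_1)$ and $\Phi(b_2)$, a contradiction. Hence $L=2$. □

### 2.2 Working without an intercept

The classifiers analyzed in [7] have no intercept. In that setting no transfer function preserves every margin, but all monotone ones succeed beyond a universal value.

**Theorem 5.** *The following statements hold.*

1. *There is a three-point problem with margin $1/3$ on which every linear classifier errs, for every transfer function and all landmarks.*
2. *The identity has $\gamma_{\rm lin}=1/3$.*
3. *For every monotone $f$ and every $\epsilon\in(0,1]$, a kernel with margin $3/5$ is $(\epsilon,\rho^2\epsilon^2/8)$-good for $f$, where $\rho=f(1/4)/56$.*

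*In particular, $1/3\le\gamma_{\rm lin}(f)\le3/5$ for every monotone $f$.*

The proof needs some geometry. Fix a problem with margin $\gamma<1$, and write

$$x=\ell(x)t_xu+\sqrt{1-\gamma^2}\,\bar x,\qquad t_x\ge\gamma,\quad\bar x\perp u,\quad\|\bar x\|\le1 .$$

Fix a point $b$ of either class. For $x,y$ in the other class, put

$$\Delta_{xy}=\langle x,y-b\rangle\ \ge\ 2\gamma^2-(1-\gamma^2)\langle\bar x,\bar b-\bar y\rangle. \tag{1}$$

On the unit ball, define the convex function

$$\Psi_b(m)=3\gamma^2-1+(1-\gamma^2)\big(2\|m\|^2-\langle m,\bar b\rangle\big).$$

Given a level $c\ge0$, draw an arc $x\to y$ when $\Delta_{xy}\le c$. Two points are *adjacent* if at least one arc joins them, and they form a *double edge* if both arcs are present. A *clique* is a set of pairwise adjacent points.

**Lemma 6.** *For all $x,y$ in the class opposite to $b$ and all $m$ in the unit ball,*

$$\frac{\Delta_{xy}+\Delta_{yx}}2\ge\Psi_b\Big(\frac{\bar x+\bar y}2\Big),\qquad\frac{25\gamma^2-9}8\le\Psi_b(m)\le2. \tag{2}$$

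*If $8\gamma^2>2+3c$, then there are no loops, the double edges within any clique form a matching, and every clique has at most $56$ points.*

*Proof.* The first inequality follows from (1) and $\langle\bar x,\bar y\rangle\ge2\|(\bar x+\bar y)/2\|^2-1$. The bounds on $\Psi_b$ follow from $-\frac18\le2\|m\|^2-\langle m,\bar b\rangle\le3$.

Now let $8\gamma^2>2+3c$. By (1), every arc $x\to y$ satisfies

$$\langle\bar x,\bar b-\bar y\rangle\ge\frac{2\gamma^2-c}{1-\gamma^2}>\frac23. \tag{3}$$

There are no loops, because $\langle\bar x,\bar b-\bar x\rangle\le\frac14$. A directed triangle $x\to y\to z\to x$ would give

$$0\le\|\bar x+\bar y+\bar z-\bar b\|^2\le4-2\big(\langle\bar x,\bar b-\bar y\rangle+\langle\bar y,\bar b-\bar z\rangle+\langle\bar z,\bar b-\bar x\rangle\big)<0 .$$

Two double edges that share a vertex inside a clique would create a directed triangle. So the double edges of a clique form a matching.

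Finally, split a clique into four groups, within each of which $\langle\bar x,\bar b\rangle$ varies by at most $\frac12$. The vectors $x^\circ=\bar x-\bar b/2$ have norm at most $\frac32$. For an arc $x\to y$ within a group, (3) gives

$$\langle x^\circ,y^\circ\rangle<\tfrac12\langle\bar x-\bar y,\bar b\rangle-\tfrac23+\tfrac14\le-\tfrac16 .$$

A group of size $k$ therefore satisfies $0\le\|\sum x^\circ\|^2\le\frac94k-\frac16k(k-1)$, so $k\le14$. □

We shall use the theorem of Motzkin and Straus [12]: in a finite graph whose cliques have size at most $k$, two independent samples from any distribution on the vertices are adjacent with probability at most $1-1/k$. To pass from finitely supported distributions to general ones, let $P_n$ be the empirical distribution of $n$ samples from $P$. For every bounded $F$,

$$\mathbb E\iint F\,dP_n\,dP_n\longrightarrow\iint F\,dP\,dP, \tag{4}$$

since the diagonal terms have total weight $1/n$.

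*Proof (of Theorem 5).*

1. Take three vertices of a cube, the first two positive and the third negative:
$$a_1=\frac{(1,1,-1)}{\sqrt3},\qquad a_2=\frac{(1,-1,1)}{\sqrt3},\qquad b=\frac{(1,1,1)}{\sqrt3}.$$
The vector $u=(1,-1,-1)/\sqrt3$ gives margin $1/3$. The number $\langle a_i,a_j-b\rangle$ equals $2/3$ if $i=j$ and $-2/3$ otherwise. Antisymmetry gives $\Phi(a_1)=-\Phi(a_2)$, so no linear function is positive at both.

2. Let $f(t)=t/2$, and let $m,n$ be the means of $P,Q$. Since $|\langle u,2m-n\rangle|\ge3\gamma$,
$$\operatorname{agr}(P,Q)=\tfrac12\langle m,m-n\rangle=\tfrac18\big(\|2m-n\|^2-\|n\|^2\big)\ge\tfrac18(9\gamma^2-1).$$
By Lemma 3, every $\gamma>1/3$ is sufficient. Part 1 gives the lower bound.

3. Fix $b$ and apply Lemma 6 with $\gamma=3/5$ and $c=1/4$. By (2), $\Delta_{xy}\ge-\Delta_{yx}$. As $f$ is odd and nondecreasing, $f(\Delta_{xy})+f(\Delta_{yx})\ge0$ for all $x,y$. This sum is at least $2f(1/4)$ when $x,y$ are not adjacent, including when $x=y$. By the Motzkin–Straus theorem and (4), that event has probability at least $1/56$ under $P\times P$. Averaging over $b\sim Q$ gives $\operatorname{agr}(P,Q)\ge f(1/4)/56$, and Lemma 3 applies. □

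### 2.3 Working with steep transfer functions

We now compute the critical margins of transfer functions that saturate early. They depend only on the saturation point, and not on the shape of $f$ below it.

**Theorem 7.** *Let $f$ be monotone with saturation point $c\le3/4$. Then*

$$\gamma_{\rm lin}(f)\ge\frac{\sqrt{9-8c}}5,\qquad\gamma_{\rm aff}(f)\ge\sqrt{\frac{1-c}3}.$$

*If $c\le1/9$, both are equalities. In that case every kernel with margin $\gamma$ above the relevant value is $(\epsilon,C\epsilon^2)$-good for $f$, with an intercept in the affine case, where $C>0$ depends only on $f$ and $\gamma$.*

Below margin $3/5$, individual pairs can contribute negatively to the agreement. We must show that these contributions are outweighed under every distribution. We use the mass shifting argument of [12] to reduce to cliques, where the harmful pairs form a matching. The role of directed triangles is the same as in the Turán theorem for digraphs of Brown and Harary [13].

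**Lemma 8.** *Let $f$ be monotone with saturation point $c\le1/9$, and let $(1-c)/3<\gamma^2<1$. Fix $c'\in[0,c]$ and put $\lambda=1-f(c')$. For every point $b$ and every distribution $P$ on the opposite class,*

$$\mathbb E_{x,y\sim P}f(\Delta_{xy})\ge\frac\lambda{250}\,\psi(\mathbb E_P\bar x)^2,\qquad\text{where }\psi=[\Psi_b+c']_+ . \tag{5}$$

*Proof.* We have $8\gamma^2>8(1-c)/3\ge2+3c$, so all of Lemma 6 applies at level $c$. The functions $\psi$ and $\psi^2$ are convex, and $\psi\le19/9$. By (4) and Jensen's inequality, we may assume that $P$ has finite support, with masses $p_x$.

Suppose that two distinct points $x,y$ of the support are not adjacent. Then $f$ equals $1$ at each of $\Delta_{xx},\Delta_{xy},\Delta_{yx},\Delta_{yy}$. As mass is moved between $x$ and $y$, the left side of (5) is therefore affine, while the right side is convex. Their difference is concave, so it attains its minimum when one of the two masses is zero. Repeating this step, we may assume that the support is a clique.

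In the clique, each diagonal term contributes $p_x^2$ to the left side. A pair joined by a single arc contributes a nonnegative amount, since one of its two values of $f$ is $1$.

For a double edge $e=\{x,y\}$, put $\psi_e=\psi((\bar x+\bar y)/2)$ and $q_e=\min(p_x,p_y)$. By (2), $\psi_e\le2c\le1$. If $\psi_e>0$, then (2) also shows that one of $\Delta_{xy},\Delta_{yx}$ exceeds $-c'$. Hence in all cases $2+f(\Delta_{xy})+f(\Delta_{yx})\ge\lambda\psi_e^2$, and

$$p_x^2+p_y^2+p_xp_y\big(f(\Delta_{xy})+f(\Delta_{yx})\big)\ge(p_x-p_y)^2+\lambda q_e^2\psi_e^2 .$$

The double edges form a matching. Remove mass $q_e$ from both ends of each of them. What remains is one mass $|p_x-p_y|$ for each double edge and one mass $p_x$ for each unmatched point. Call these masses $r_j$. There are at most $56$ indices $j$ and $e$ in total, so the Cauchy–Schwarz inequality gives

$$\mathbb E f(\Delta_{xy})\ge\sum_jr_j^2+\lambda\sum_eq_e^2\psi_e^2\ge\frac\lambda{56}S^2,\qquad S=\sum_jr_j+\sum_eq_e\psi_e .$$

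By convexity, $\psi(\mathbb E_P\bar x)\le\frac{19}9\sum_jr_j+\sum_e2q_e\psi_e\le\frac{19}9S$. Since $56\,(19/9)^2<250$, this proves (5). □

*Proof (of Theorem 7).*

**(Part I: upper bounds)** Let $c\le1/9$, and assume $\gamma<1$ without loss of generality. If $c=0$, take $c'=0$. Otherwise take $c'<c$ sufficiently close to $c$. In both cases $\lambda>0$.

Suppose that $\gamma^2>(9-8c)/25$. This exceeds $(1-c)/3$, so (2) and (5) give

$$\operatorname{agr}(P,Q)\ge\frac\lambda{250}\Big(\frac{25\gamma^2-9}8+c'\Big)^2>0 .$$

Suppose instead only that $\gamma^2>(1-c)/3$. Put $m=\mathbb E_P\bar x$ and $n=\mathbb E_Q\bar x$. Then

$$\tfrac12\big(\mathbb E_{b\sim Q}\Psi_b(m)+\mathbb E_{a\sim P}\Psi_a(n)\big)=3\gamma^2-1+(1-\gamma^2)\big(\|m\|^2+\|n\|^2-\langle m,n\rangle\big)\ge3\gamma^2-1 .$$

Applying (5) to both classes and then Jensen's inequality,

$$\tfrac12\big(\operatorname{agr}(P,Q)+\operatorname{agr}(Q,P)\big)\ge\frac\lambda{250}(3\gamma^2-1+c')^2>0 .$$

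The two parts of Lemma 3 now give the two upper bounds.

**(Part II: lower bounds)** Put $R=\sqrt{1-\gamma^2}$. Both examples consist of unit vectors, labeled by the sign of their first coordinate, so both have margin $\gamma$.

For $\gamma^2<(9-8c)/25$, take the triangle

$$a_\pm=\big(\gamma,\ R/4,\ \pm\sqrt{15}\,R/4\big),\qquad b=(-\gamma,\ R,\ 0).$$

The number $\langle a_i,a_j-b\rangle$ equals $2\gamma^2+\frac34R^2>c$ if $i=j$, and $(25\gamma^2-9)/8<-c$ otherwise. Thus $\Phi(a_+)=-\Phi(a_-)$, and every linear classifier errs.

For $\gamma^2<(1-c)/3$, take the tetrahedron

$$a_\pm=(\gamma,\pm R,0),\qquad b_\pm=(-\gamma,0,\pm R).$$

Both $\langle a_i,a_j-b_k\rangle$ and $\langle b_i,b_j-a_k\rangle$ equal $1+\gamma^2>c$ if $i=j$, and $3\gamma^2-1<-c$ otherwise. Thus $\Phi(a_+)+\Phi(a_-)=0=\Phi(b_+)+\Phi(b_-)$, and every affine classifier errs. □

### 2.4 Allowing arbitrary classifiers

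The examples so far obstruct linear separation. We now determine when the embedding loses the labels altogether. For a two-point problem with positive point $a$ and negative point $b$, write

$$s=\langle a,a-b\rangle,\qquad t=\langle b,a-b\rangle,\qquad\text{so that}\quad s-t=\|a-b\|^2 .$$

We say that $f$ *collapses* the problem if $f(s)=f(t)$. Let $\gamma_2(f)$ be the supremum of the positive margins of collapsed problems, or $0$ if there are none.

**Theorem 9.** *For every monotone $f$, we have $\gamma_{\rm all}(f)=\gamma_2(f)$.*

We first show that above $\gamma_2(f)$, two-point problems are distinguished with room to spare. We then cut an arbitrary problem into boundedly many cells that behave like single points.

**Lemma 10.** *Let $f$ be monotone and $\gamma>\gamma_2(f)$. There is $\kappa\in(0,1]$ such that $f(s-\kappa)>f(t+\kappa)$ for every two-point problem with margin $\gamma$.*

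*Proof.* Otherwise take counterexamples with $\kappa\to0$. Place their vectors $a,b,u$ in $\mathbb R^3$ and pass to a convergent subsequence. The limit has margin $\gamma$, so $t<s$, and monotonicity shows that $f$ is constant on $(t,s)$. Hence $0\notin(t,s)$.

If $a,b$ were linearly dependent, they would point in opposite directions, which gives $t<0<s$. So their Gram matrix is positive definite. Subtract a small $h>0$ from both diagonal entries. The new matrix is realized by vectors in the unit ball that tend to $a,b$ as $h\to0$. Their parameters are $s-h$ and $t+h$, so they form a collapsed problem. For small $h$ its margin exceeds $\gamma_2(f)$, a contradiction. □

Put $\nu=(\mathcal D^++\mathcal D^-)/2$. Given a finite partition of $\mathcal X$, with null cells ignored, let $m_A$ be the $\nu$-mean of the cell $A$. Let $m(x)$ be the mean of the cell containing $x$, and put

$$\sigma_A=\max_{\|v\|\le1}\mathbb E_\nu\big[\langle x-m_A,v\rangle^2\mid A\big].$$

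The maximum is attained at a top eigenvector $v_A$ of the covariance operator of the cell. The next lemma uses the energy increment argument familiar from regularity lemmas [14].

**Lemma 11.** *For every $\eta>0$ there is an $N$ such that every problem has a partition into at most $N$ cells, each contained in one class, with*

$$\mathbb E_\nu\max_B\langle x-m(x),m_B\rangle^2\le\eta,\qquad\sum_A\nu(A)\sigma_A\le\eta .$$

*Proof.* Start with the two classes. Given a partition with $n$ cells, let $\Pi$ be the orthogonal projection onto the span of all the $m_A$ and $v_A$, which has dimension at most $2n$. Both quantities in the statement are at most $E=\mathbb E_\nu\|\Pi(x-m(x))\|^2$. Stop if $E\le\eta$.

Otherwise refine the partition so that the image of each cell under $\Pi$ has diameter at most $\sqrt{\eta/2}$. The new number of cells is bounded in terms of $n$ and $\eta$. If $m'(x)$ denotes the new means, orthogonality of conditional expectations gives

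$$E=\mathbb E_\nu\|\Pi(x-m')\|^2+\mathbb E_\nu\|\Pi(m'-m)\|^2\le\eta/2+\mathbb E_\nu\|m'\|^2-\mathbb E_\nu\|m\|^2 .$$

Thus $\mathbb E_\nu\|m\|^2$, which lies in $[0,1]$, increases by more than $\eta/2$. The process stops within $2/\eta$ refinements. □

*Proof (of Theorem 9).* Every classifier has error at least $1/2$ on a collapsed problem, so $\gamma_{\rm all}\ge\gamma_2$.

Let $\gamma>\gamma_2(f)$, and take $\kappa$ from Lemma 10. Given $\epsilon$, choose $\eta$ with

$$8\sqrt\eta/\kappa^2\le1/4,\qquad2\sqrt\eta+16\eta/\kappa^2\le\epsilon/4,$$

and apply Lemma 11. Call a cell $A$ *regular* if $\sigma_A\le\sqrt\eta$ and $\nu(A)\ge\sqrt\eta/N$. Call a point $x$ *typical* if its cell is regular and $|\langle x-m(x),m_B\rangle|\le\kappa/4$ for all cells $B$. By Markov's inequality, the atypical points have $\nu$-mass at most $\epsilon/4$. Since $\mathcal D\le2\nu$, they have $\mathcal D$-mass at most $\epsilon/2$.

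Below, $A$ and $B$ range over regular positive and regular negative cells respectively. By convexity, $(m_A,m_B)$ is a two-point problem with margin $\gamma$. Put $T_{AB}=f(\langle m_B,m_A-m_B\rangle+\kappa)$. Say that $A$ *beats* $B$ at $x$ if $\Phi_i(x)>T_{AB}$ for a strict majority of the indices $i$ with $(a_i,b_i)\in A\times B$. Predict $+1$ if some $A$ beats every $B$, and $-1$ otherwise. This rule depends on $x$ only through $\Phi(x)$.

Fix a typical $x$. Call a pair $(a,b)\in A\times B$ *accurate* if the quantity

$$\langle x,a-b\rangle-\langle m(x),m_A-m_B\rangle=\langle x,a-m_A\rangle-\langle x,b-m_B\rangle+\langle x-m(x),m_A-m_B\rangle$$

has absolute value at most $\kappa$. The last term has absolute value at most $\kappa/2$. For a random pair in $A\times B$, the first two terms are independent and centered, with total variance at most $2\sqrt\eta$. By Chebyshev's inequality, the pair is accurate with probability at least $3/4$.

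Score a landmark pair $+1$ if it lies in $A\times B$ and is accurate, $-1$ if it lies there and is not accurate, and $0$ otherwise. The expected score is at least $\eta/(2N^2)$. By Hoeffding's inequality, accurate pairs form a strict majority in every $A\times B$, except with probability $N^2\exp(-d\eta^2/8N^4)$.

Suppose that they do. If $x\in A$, then Lemma 10 shows that each accurate pair in $A\times B$ has coordinate greater than $T_{AB}$, so $A$ beats every $B$. If $x\in B$, then each accurate pair in $A\times B$ has coordinate at most $T_{AB}$, so no $A$ beats $B$. In both cases the prediction is correct.

Choose $d$ so that the exceptional probability is at most $\epsilon\delta/2$. By Markov's inequality, with probability at least $1-\delta$ the misclassified typical points have mass at most $\epsilon/2$. This $d$ does not depend on the problem. □

**Corollary 12.** *Let $f$ be monotone with saturation point $c$, and strictly increasing on $[0,c]$. Then $\gamma_{\rm all}(f)=\frac13\sqrt{[1-4c]_+}$. This covers the identity, the sign function and all ramps.*

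*Proof.* A collapsed problem with margin $\gamma>0$ has $t\ge c$ or $s\le-c$. Exchanging $a$ and $b$ if necessary, assume $t\ge c$. Then

$$9\gamma^2\le\|a-2b\|^2=\|a\|^2-4t\le1-4c .$$

Conversely, for $c<t<1/4$, choose $a,b$ with

$$\|a\|^2=1,\qquad\langle a,b\rangle=\frac{1+2t}3,\qquad\|b\|^2=\frac{1-t}3. \tag{6}$$

Such vectors exist because the Gram determinant is $(1-4t)(2+t)/9>0$. Here $\langle b,a-b\rangle=t$ and $s=(2-2t)/3>t$, so the problem is collapsed. The vector $a-2b$ has squared norm $1-4t$, and its inner products with $a$ and $b$ are $\pm(1-4t)/3$. The problem therefore has margin $\frac13\sqrt{1-4t}$. Let $t\downarrow c$. □

## 3 Discussion

The experiments in [7] tune the slope of the ramp over $\{1,5,10,50,100,1000\}$. Table 1 gives all three critical margins for the last four slopes. At slope $10$ they are about $0.573$, $0.548$ and $0.258$. Tuning among the steep ramps does not remove the obstruction, since the tetrahedron with $\gamma=1/2$ defeats affine classifiers for all slopes greater than $4$ at once. A guarantee at every margin is restored by allowing an intercept and including the unclipped identity among the candidates. By Theorem 4, up to scaling, no other fixed continuous transfer function can play this role. These are worst case statements, and they are consistent with steep ramps being better on particular datasets.

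The critical margins do not change if we require $K(x,x)=1$. To see this, take any of our finite counterexamples. Replace each point by $n$ unit vectors, obtained by adding components in new, mutually orthogonal directions. The margin is preserved, and a copy that is not a landmark has the same embedding as the original point. The error therefore remains at least $(1-2d/n)/4$.

The universal bound $1/3$ already occurs for the Gaussian kernel. Take a regular simplex with $n+1$ vertices, scaled so that distinct vertices have similarity $1/3$. Label one vertex positive and give it mass $1/2$, and spread the remaining mass uniformly over the negative vertices. The feature vectors arise from (6) with $t=0$ by the construction just described, so the margin is $1/3$. Every negative vertex that is not a landmark is mapped to the origin, whatever the transfer function.

Two quantitative questions remain open. We have not determined $\gamma_{\rm lin}$ and $\gamma_{\rm aff}$ exactly for nonlinear ramps of slope less than $9$. Also, our landmark bounds are polynomial in $1/\epsilon$ for linear and affine classifiers, but the proof of Theorem 9 gives only a bound of tower type.

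## References

[1] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. In *ICML*, 2006.

[2] N. Srebro. How good is a kernel when used as a similarity measure? In *COLT*, 2007.

[3] M.-F. Balcan, A. Blum, and N. Srebro. Improved guarantees for learning via similarity functions. In *COLT*, 2008.

[4] P. Kar and P. Jain. Supervised learning with similarity functions. In *NIPS*, 2012. arXiv:1210.5840.

[5] L. Wang, C. Yang, and J. Feng. On learning with dissimilarity functions. In *ICML*, 2007.

[6] M. Perrot and U. von Luxburg. Boosting for comparison-based learning. In *IJCAI*, 2019. arXiv:1810.13333.

[7] P. Kar and P. Jain. Similarity-based learning via data driven embeddings. In *NIPS*, 2011. arXiv:1112.5404.

[8] I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 9:96–108, 1942.

[9] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

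[10] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 23(3), 2017. arXiv:1501.02861.

[11] Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. In *COLT*, 1996.

[12] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[13] W. G. Brown and F. Harary. Extremal digraphs. In *Combinatorial Theory and its Applications I*. North-Holland, 1970.

[14] L. Lovász and B. Szegedy. Szemerédi's lemma for the analyst. *Geometric and Functional Analysis*, 17:252–270, 2007.

## A Consequences for the models of Balcan–Blum and Wang et al.

In [1], a similarity function is $(\epsilon,\theta)$-good if there is $w:\mathcal X\to[-1,1]$ such that, outside a set of points $x$ of mass $\epsilon$,

$$\ell(x)\Big(\mathbb E_{a\sim\mathcal D^+}[w(a)K(x,a)]-\mathbb E_{b\sim\mathcal D^-}[w(b)K(x,b)]\Big)\ge\theta .$$

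This criterion is described in [7] as the special case of the pair model given by the identity. The example in Theorem 5(1) shows that the containment fails. With $w(a_1)=w(a_2)=1$ and $w(b)=\frac12$, the left side is $\frac12\ell(x)\langle u,x\rangle=\frac16$, so the kernel is $(0,\frac16)$-good in the sense of [1]. However, the expectation in Definition 1 of [7] takes opposite values at $a_1$ and $a_2$. This holds for every transfer function and every weight function, symmetric or not. The expectation is therefore nonpositive on at least a third of the domain.

The calculation in the appendix of [7] starts from product weights $w(x')w(x'')$ on pairs. It arrives at the singleton weights $w(x)\,\mathbb E[w(x')\mid\ell(x')\ne\ell(x)]$, which always have equal means on the two classes. The criterion of [1] has no such restriction. An intercept compensates for it in the case of large margin kernels, as Theorem 4 shows.

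For unit vectors, $\operatorname{sgn}\langle x,a-b\rangle=\operatorname{sgn}(\|x-b\|-\|x-a\|)$. The sign features are then the distance comparisons of [5, 6], that is, the perpendicular bisectors of oppositely labeled pairs. The triangle in Theorem 7 shows that no kernel margin below $3/5$ implies the comparison criterion of [5] for the induced distance. That criterion uses product weights, whereas our positive results use the general pair weights of [7]. With general weights, the last column of Table 1 gives the exact thresholds for classifying by these bisectors: $3/5$ for weighted votes, $1/\sqrt3$ for weighted votes with an intercept, and $1/3$ for arbitrary rules.
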